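# Attribute Efficient Learning of Halfspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a linear classifier when only $k$ of the $d$ attributes of each training example may be read. For halfspaces over the uniform Boolean cube, with no assumption on the margin or the weights, the best known bounds are quasi-polynomial in $1/\epsilon$, where $\epsilon$ is the target error. We show that $k=O(\log^5(1/\epsilon))$ attributes per example, whatever the dimension, suffice to learn with $\mathrm{poly}(d/\epsilon)$ examples and time. The algorithm uses the data to select a few attributes that it always reads, and samples the others. It tolerates adversarial label noise of rate $\epsilon^{O(1)}$, and it certifies the accuracy of its own output. We also prove that every certified learner with $k\le\sqrt{\log(1/\epsilon)}$ needs $(1/\epsilon)^{\Omega(\log\log(1/\epsilon)/\log 2k)}$ examples. The budget at which certified learning becomes polynomial is therefore $\log^{\Theta(1)}(1/\epsilon)$.

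## 1 Introduction

In many learning problems every attribute has a price. A volunteer in a clinical study, for instance, may consent to only a handful of the available tests. In the local budget setting [2, 6], the learner sees the label of each training example together with $k$ attributes of its choice. The basic question is how small $k$ can be before efficient learning breaks down.

For the squared loss and predictors of bounded norm, two attributes per example are enough [6, 16]. Kukliansky and Shamir [18] improved the rates by adapting the sampling probabilities to the data, and suggested that such sampling could help in other partial-information problems. These guarantees are polynomial in the norm of the predictor. They do not cover general linear classifiers, whose weights may have to be as large as $d^{\Omega(d)}$ [15].

For classification, the standard test case since the 1990s has been an arbitrary halfspace under the uniform distribution on $\{\pm1\}^d$ [3]. With full information it is learned in polynomial time by linear programming. With a small budget, a sequence of works [3, 13, 22, 21, 9] has brought the dependence on $1/\epsilon$ down to quasi-polynomial. To our knowledge, no polynomial bound was known, even on the number of examples, for any budget polylogarithmic in $d/\epsilon$.

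We give a polynomial-time algorithm whose budget is polylogarithmic in $1/\epsilon$ and independent of $d$. The algorithm is *certified*: whatever the labels are, it is unlikely to return an inaccurate classifier. With full information, a holdout set provides this for free. In our setting it does not, since the learner cannot evaluate a classifier on a partly observed example. We show that certified learners need a budget of this polylogarithmic form. Table 1 collects the bounds.

| | Budget | Number of examples |
|---|---|---|
| Full information | $d$ | $\tilde O(d/\epsilon)$ |
| Previous bound [9] | $1$ | $\tilde O(d^2)\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$ |
| New upper bound | $k\ge C\log^5(1/\epsilon)$ | $(d^2/k+d\log 2d)\,(1/\epsilon)^{O(1)}$ |
| New lower bound, certified learners | $k\le\sqrt{\log(1/\epsilon)}$ | $(1/\epsilon)^{\Omega(\log\log(1/\epsilon)/\log 2k)}$ |

*Table 1: Learning a halfspace to error $\epsilon$ under the uniform distribution.*

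As in [18], the improvement comes from data-dependent sampling. Here all second moments are equal, so a different criterion is needed. We call an attribute redundant if the effect of flipping it can be undone in many disjoint ways by flipping other attributes. We show that all but polylogarithmically many attributes are redundant, and that they can be identified within the budget. Our main structural result is that redundant attributes can enter the predictor linearly, with weights of norm $\mathrm{poly}(1/\epsilon)$. They can therefore be sampled, and their weights can be learned by stochastic gradient descent.

Section 2 gives the setting and related work. Section 3 presents the algorithm and its analysis, Section 4 the lower bounds, and Section 5 some open questions. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Notation

The vector $x$ is always uniform on $\{\pm1\}^d$, and $x_T$ is its restriction to $T\subseteq[d]$. We write $(u,z)$ for the point that equals $u$ on $T$ and $z$ outside $T$. The norm $\|\cdot\|$ is Euclidean, and $\log$ is in base 2. The letters $c,C$ denote positive absolute constants.

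### 2.2 Linear Classification

A halfspace is a function $f(x)=\operatorname{sign}(a_0+\langle a,x\rangle)$. We may assume that the argument never vanishes. For $T\subseteq[d]$ let
$$\mu_T(u)=\mathbb E[f(x)\mid x_T=u].$$
This is a nondecreasing function of $\langle a_T,u\rangle$. One of $f(u,\cdot)$ and $f(u',\cdot)$ dominates the other pointwise, so
$$|\mu_T(u)-\mu_T(u')|=2\Pr_z[f(u,z)\ne f(u',z)].\tag{1}$$

The examples $(x,y)$ are i.i.d., with $y\in\{\pm1\}$. For each one, the learner sees $y$ and adaptively reads at most $k$ attributes. The risk of a classifier $h$ is $\operatorname{err}(h)=\Pr[h(x)\neq y]$.

A *certified learner* with accuracy $\epsilon$ either returns a classifier or rejects, subject to two requirements:

- **Completeness.** If $y=f(x)$ for a halfspace $f$, it returns a classifier with probability at least $0.9$.
- **Soundness.** For every conditional law of $y$ given $x$, the probability that it returns a classifier with risk above $\epsilon$ is at most $0.1$.

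We use the smoothed hinge loss
$$\psi(z)=\begin{cases}0&z\ge1,\\ (1-z)^2/4&|z|\le1,\\ -z&z\le-1.\end{cases}$$
It is convex, continuously differentiable and 1-Lipschitz, and $-z\le\psi(z)\le(1-z)_+$. The function $\Psi(z)=\psi(z)+z/2$ is even. Hence every real predictor $P$ satisfies
$$\tfrac14\operatorname{err}(\operatorname{sign}P)\le\mathbb E\,\psi(yP)=\mathbb E\,\Psi(P)-\tfrac12\mathbb E[yP].\tag{2}$$
The term $\mathbb E\,\Psi(P)$ involves no labels, so it can be estimated by simulation.

### 2.3 Related Work

The model is due to Ben-David and Dichterman [2]. Regression was treated in [6, 16, 18]. Bullins, Hazan and Koren [5] showed that under arbitrary distributions a small budget limits the precision attainable for the hinge loss.

Chow [8] proved that the numbers $\mathbb E f$ and $\mathbb E[fx_i]$ determine a halfspace. Birkendorf et al. [3] connected this to learning with $k=1$, and obtained polynomial sample bounds for polynomially bounded integer weights. General halfspaces were handled by Goldberg [13], Servedio [22], O'Donnell and Servedio [21], and De, Diakonikolas, Feldman and Servedio [9]. The structural theorems of [21, 9] compare a halfspace with an arbitrary bounded function, so they also provide certification. It is shown in [9] that such a theorem cannot have polynomial bounds. This is essentially the case $k=1$ of our lower bound.

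With full information, a fully polynomial algorithm on the cube that tolerates noise of rate $\epsilon^{O(1)}$ was found only recently, by Chandrasekaran, Klivans, Stavropoulos and Vasilyan [7]. Their algorithm also allows corrupted attributes. For label noise, we obtain a guarantee of the same form while reading polylogarithmically many attributes.

Several of our tools are borrowed:

- Treating a few attributes separately is central to [22, 21], where they are the $\mathrm{poly}(1/\epsilon)$ attributes of largest weight.
- The passage from concentration to arithmetic structure follows Halász [14] and Tao and Vu [23].
- Rescaling weights to be nearly integral appears in Frank and Tardos [12] and Diakonikolas and Kane [10].
- The loss $\psi$ is the matching loss [1] of the clipped linear functions used in [9].
- Lemma 3.7 combines outlier removal [4, 11] with split-and-merge boosting [19, 17].
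- The lower bound starts from Håstad's halfspace [15] and uses symmetrization [20].

## 3 Attribute Efficient Halfspace Learning

The following theorem is our main result.

**Theorem 3.1.** *There is a constant $C$ such that for all $d$, all $\epsilon\le1/2$ and all $k\ge C\log^5(1/\epsilon)$, there is a certified learner with accuracy $\epsilon$ and budget $k$ that uses at most*
$$\left(d^2/k+d\log 2d\right)\epsilon^{-C}$$
*examples and $\mathrm{poly}(d/\epsilon)$ time. Completeness holds whenever some halfspace $f$ has $\operatorname{err}(f)\le\epsilon^{C}$.*

It suffices to achieve accuracy $32\epsilon$ for $\epsilon\le2^{-10}$, and then rescale $\epsilon$. Throughout this section,
$$L=\lceil\log(64/\epsilon)\rceil\ge16,\quad q=21L,\quad R=400L^4,\quad W_0=2^{46L},\quad B=1+W_0^2/\epsilon.$$
We fix a prime $p\in[2R,4R]$ and assume $k\ge2qp$. Note that $qp=O(L^5)$.

**Definition.** Let $i\in N\subseteq[d]$. A set $T\ni i$ of size $q$ *absorbs $i$ within $N$* if at least $9/10$ of the patterns $u\in\{\pm1\}^T$ have a *partner* $u'$, that is, a pattern with
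$$u'_i=-u_i,\qquad u'=u\text{ on }T\setminus N,\qquad|\mu_T(u)-\mu_T(u')|\le\epsilon/8.$$
The set $N$ is *redundant* if each $i\in N$ is absorbed within $N$ by $R$ sets, any two of which meet only in $i$.

The algorithm has three phases. The first finds a redundant set $N$ with a small complement $S$. The second groups the values of $x_S$ into polynomially many cells. The third fits one intercept per cell and one weight per redundant attribute.

---

**Algorithm 1**

**Phase 1.** Set $S=[d]$ and $N=\emptyset$. While $|S|\ge qp$:

1. Take $qp$ attributes of $S$ and index them by $[q]\times\mathbb Z_p$. Call the $p^2$ sets $\{(j,\alpha j+\beta):j\in[q]\}$, for $\alpha,\beta\in\mathbb Z_p$, *lines*.
2. For each line $T$, read $x_T$ in fresh examples and estimate $\mathbb E[y\mid x_T=u]$ for every $u$. Split $[-1,1]$ into at most $2^L$ intervals of length at most $\epsilon/16$. The *color* of $u$ is the interval containing its estimate.
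3. Give each line a live set $T'=T$. Call $i\in T'$ *stuck* if, for more than $1/10$ of the patterns $u$, no $u'$ of the same color has $u'_i=-u_i$ and agrees with $u$ on $T\setminus T'$.
4. While some attribute is stuck on some line, remove it from that live set. Once an attribute has been removed in this way from at least $p/2$ lines, remove it from all live sets.
5. Move the attributes that remain in some live set from $S$ to $N$.

**Phase 2.** Partition $\{\pm1\}^S$ into cells using Lemma 3.7, with $\xi=(\epsilon/B)^2$.

**Phase 3.** Minimize $\mathbb E\,\psi(yP)$ by projected stochastic gradient descent over the predictors
$$P(x)=b_{\mathrm{cell}(x_S)}+\langle w,x_N\rangle,\qquad\|b\|_\infty\le B,\quad\|w\|\le W_0.$$
Estimate the loss of the result on fresh examples. Return $\operatorname{sign}P$ if the estimate is at most $7\epsilon$, and reject otherwise.

---

### 3.1 Finding the Redundant Attributes

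A color carries at most $L$ bits, and every stuck attribute uses up a constant amount of this information. Few attributes can therefore be stuck, which leads to the next lemma.

**Lemma 3.2.** *For arbitrary labels, Phase 1 ends after at most $d$ rounds with $|S|<qp$. If $\operatorname{err}(f)\le2^{-q-7}\epsilon$, then $d\log(2d)\,\mathrm{poly}(1/\epsilon)$ examples suffice for $N$ to be redundant with probability at least $0.99$.*

The proof is in Appendix A.1.

### 3.2 Redundant Attributes Need Only Small Weights

Fix a redundant set $N$ and let $S=[d]\setminus N$. Write $\mathcal L(P)=\mathbb E\,\psi(fP)$, and define
$$\Phi(W)=\min\big\{\mathcal L(P):\ P(x)=\varphi(x_S)+\langle w,x_N\rangle,\ \ \|w\|\le W\big\},$$
where $\varphi$ ranges over all real functions. The minimum is attained, because truncating $\varphi$ at $\pm(1+W\sqrt d)$ does not increase the loss.

**Theorem 3.3.** *If $N$ is redundant, then $\Phi(W_0)\le2\epsilon$.*

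The idea is that a large weight vector can always be shortened at almost no cost. In the next three lemmas we assume that $W\ge W_0$ and $\Phi(W)\ge\epsilon$, and that $P=\varphi+\langle w,x_N\rangle$ attains $\Phi(W)$.

Redundancy is a property of $f$. The first lemma uses optimality to turn it into a property of $w$. A *relation for $i$* is a vector $v\in\{0,\pm1\}^N$ with $v_i\neq0$, at most $q$ nonzero entries, and $|\langle w,v\rangle|\le2^{22L-3}$.

**Lemma 3.4.** *We have $\Pr[|P|\le2]\ge\epsilon/2$. Moreover, each $i\in N$ has at least $R/2$ relations whose supports pairwise meet only in $i$.*

Concentration of $P$ implies that many multiples of $w$ are fairly close to integer vectors. The relations confine the rounding errors to a space of dimension less than
$$D=\lceil4L/\log L\rceil.$$
The factor $\log L$ in the denominator is what makes our final bounds polynomial, since $L^{D}=2^{O(L)}$.

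**Lemma 3.5.** *For every $\eta\in(0,1]$ there are $t$, $z\in\mathbb Z^N$ and $r\in\mathbb R^N$ such that*
$$tw=z+r,\qquad\|r\|\le\eta,\qquad2^{-23L}\Big(\frac{\eta}{5\sqrt L}\Big)^D\le t\le\frac18.$$

We then shrink the integer part $z$ and keep $r$. Except on a rare event, this changes $P$ only where $|P|$ is large.

**Lemma 3.6.** *We have $\Phi(7W/8)\le\Phi(W)+1/W$.*

The three proofs are in Appendices A.2–A.4.

*Proof of Theorem 3.3.* The function $\Phi$ is nonincreasing and 1-Lipschitz. It vanishes for large $W$, because $f$ is a halfspace.

If $\Phi(W_0)>\epsilon$, choose $W_1>W_0$ with $\Phi(W_1)=\epsilon$. Let $W_{j+1}=7W_j/8$ for $j\ge1$, and let $J$ be the last index with $W_J\ge W_0$. Lemma 3.6 applies to each of $W_1,\dots,W_J$. Therefore
$$\Phi(W_0)\le\Phi(W_{J+1})\le\epsilon+\sum_{j=1}^J\frac1{W_j}\le\epsilon+\frac8{W_0}\le2\epsilon.\qquad\square$$

### 3.3 Grouping the Remaining Attributes

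The function $\varphi$ has $2^{|S|}$ values, which is too many to learn separately. However, its best value at $u$ depends only on $\mu_S(u)$, and $\mu_S$ is a monotone function of a linear form. The next lemma learns such a function without any Lipschitz assumption.

**Lemma 3.7.** *Let $s=|S|+1$ and $0<\xi\le1/2$. There is an algorithm that reads only $x_S$, uses $\mathrm{poly}(s/\xi)$ examples and time, and outputs a partition of $\{\pm1\}^S$ into $\mathrm{poly}(s/\xi)$ cells. The cell of a point is computable in $\mathrm{poly}(s/\xi)$ time. If $\operatorname{err}(f)\le(\xi/s)^C$, then with probability at least $0.99$,*
$$\mathbb E(\mu_S-\bar\mu)^2\le\xi,$$
*where $\bar\mu$ is the average of $\mu_S$ over the cell.*

The proof is in Appendix A.5.

### 3.4 Proof of Theorem 3.1

Assume first that $\operatorname{err}(f)\le\epsilon^C$ and that the conclusions of Lemmas 3.2 and 3.7 hold. We show that the class searched in Phase 3 contains a predictor with loss at most $5\epsilon$.

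Theorem 3.3 gives $\varphi$ and $w$ with $\|w\|\le W_0$ and $\mathcal L\le2\epsilon$. Truncate $\varphi$ at $\pm B$. This can increase the loss only at points where $f\varphi>B$. At those points the new loss is at most
$$\big(|\langle w,x_N\rangle|-(B-1)\big)_+\le\langle w,x_N\rangle^2/(B-1).$$
The total increase is thus at most $W_0^2/(B-1)=\epsilon$.

Next, let $A(b)=\mathbb E\,\Psi(b+\langle w,x_N\rangle)$. By (2) and the independence of $x_S$ and $x_N$,
$$\mathcal L(P)=\mathbb E\big[A(\varphi)-\tfrac12\mu_S\,\varphi\big]-\tfrac12\mathbb E[f\langle w,x_N\rangle].$$
For every $\varphi$ bounded by $B$, replacing $\mu_S$ by $\bar\mu$ changes this expression by at most $B\sqrt\xi/2=\epsilon/2$. After the replacement, the minimum over such $\varphi$ is attained by a function that is constant on cells. So some $P$ in the class has $\mathcal L(P)\le4\epsilon$. By (2) and Cauchy–Schwarz,
$$\mathbb E\,\psi(yP)\le\mathcal L(P)+(B+W_0)\sqrt{\operatorname{err}(f)}\le5\epsilon.$$

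It remains to estimate gradients within the budget. From an example, read $x_S$ and $\lfloor k/2\rfloor$ independent uniformly chosen attributes $i\in N$. Let $\tilde x$ be the average of the vectors $|N|x_ie_i$. Also draw a simulated uniform point $x'$. By (2),
$$\Psi'(P(x'))\,\big(e_{\mathrm{cell}(x'_S)},\,x'_N\big)-\tfrac y2\big(e_{\mathrm{cell}(x_S)},\,\tilde x\big)$$
is an unbiased estimate of the gradient with respect to $(b,w)$. Its second moment is at most $G^2=O(d^2/k+d)$.

The domain has diameter $\Delta=\mathrm{poly}(1/\epsilon)$. After $m$ steps of projected stochastic gradient descent, the average iterate has expected excess loss at most $\Delta G/\sqrt m$ [24]. By Markov's inequality, $m=G^2\,\mathrm{poly}(1/\epsilon)$ steps give loss at most $6\epsilon$ with probability $0.99$.

The final estimate uses simulation for $\mathbb E\,\Psi(P)$. For $\mathbb E[yP]$ it averages $y(b_{\mathrm{cell}(x_S)}+\langle w,\tilde x\rangle)$, whose second moment is $O(B^2+dW_0^2)$. With $d\,\mathrm{poly}(1/\epsilon)$ examples, the estimate is within $\epsilon$ of the loss with probability $0.99$. This proves completeness.

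The last step assumed nothing about the labels. Whenever the estimate is accurate, an accepted predictor has loss at most $8\epsilon$, and hence risk at most $32\epsilon$ by (2). This proves soundness. $\square$

## 4 Lower Bounds

We now show that a certified learner cannot be polynomial with a constant budget, or with any budget $\log^{o(1)}(1/\epsilon)$.

**Theorem 4.1.** *Let $\epsilon$ be sufficiently small, $1\le k\le\sqrt{\log(1/\epsilon)}$ and $d\ge C\log^5(1/\epsilon)$. Every certified learner with accuracy $\epsilon$ and budget $k$ needs at least*
$$(1/\epsilon)^{\,c\log\log(1/\epsilon)/\log 2k}$$
*examples, regardless of its running time.*

In particular, a certified learner that uses $(d/\epsilon)^A$ examples, for a constant $A\ge1$, must have $k\ge\log^{\Omega(1/A)}(1/\epsilon)$.

The construction has two ingredients. The first is a distribution that lies strictly on one side of a hyperplane through the origin, although its mean is almost zero.

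**Lemma 4.2.** *For every sufficiently large power of two $n$, there are $a\in\mathbb R^{n+1}$ and a random vector $v\in\{\pm1\}^{n+1}$ such that $\langle a,v\rangle=1$ always and $\|\mathbb Ev\|\le n^{-cn}$.*

The second lets us combine copies of $v$ so that the higher moments do not reveal the side either.

**Lemma 4.3.** *Let $H=24k^4$. There are two laws, denoted $+$ and $-$, for a vector of nonnegative integers $(\nu_j)_{1\le|j|\le k}$ such that, with $s_r=\sum_jj^r\nu_j$:*

1. *$s_1>0$ always under $+$, and $s_1<0$ always under $-$;*
2. *$\sum_j|j|\nu_j\le H$ always;*
3. *every polynomial of degree at most $k$ in $s_2,\dots,s_k$ has the same expectation under both laws.*

The proofs are in Appendices A.6 and A.7.

### 4.1 Proof of Theorem 4.1

Take independent copies $v_{j,l}$ of $v$, and put
$$z=\sum_j j\sum_{l=1}^{\nu_j}v_{j,l},\qquad\tilde z=z-s_1\mathbb Ev.$$
Let $\pi_+$ and $\pi_-$ be the two resulting laws of $z$. We have $\langle a,z\rangle=s_1$, $\|z\|_\infty\le H$ and $\|\tilde z\|_\infty\le2H$.

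Given $\nu$, the cumulant tensor of order $r$ of $\tilde z$ is $s_r$ times that of $v-\mathbb Ev$. It vanishes for $r=1$. So for a polynomial $Q$ of degree at most $k$, the expectation $\mathbb E[Q(\tilde z)\mid\nu]$ is a polynomial of degree at most $k$ in $s_2,\dots,s_k$. By Lemma 4.3,
$$\mathbb E_+Q(\tilde z)=\mathbb E_-Q(\tilde z).\tag{3}$$

Form $n+1$ disjoint blocks of $2H^2$ attributes. Let $Z_b(x)$ be half the sum of block $b$, and let $\pi_0$ be the law of the vector $Z(x)$. By Stirling's formula, $\pi_0(z)\ge\beta:=(c/H)^{n+1}$ for every integer vector with $\|z\|_\infty\le H$.

We compare two label distributions. In the first, $y=f(x)=\operatorname{sign}\langle a,Z(x)\rangle$, with $\operatorname{sign}0=1$. In the second,
$$\mathbb E[y\mid x]=f(x)-\beta\,\frac{\pi_+(Z(x))-\pi_-(Z(x))}{\pi_0(Z(x))}.$$
Since $f=\pm1$ on the support of $\pi_\pm$, this expression lies in $[-1,1]$, and $\Pr[y\neq f(x)]=\beta$.

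Consider an event $\{x_T=u\}$ with $|T|\le k$. Its probability given $Z=z$ is a polynomial $Q(z)$. This polynomial is a product of at most $k$ factors, each equal to $1/2$ or of the form
$$\frac{H^2\pm z_b-i}{2H^2-j},\qquad0\le i,j<k.$$
For $\|z\|_\infty\le2H$, each factor lies in $[0,1]$ and is 1-Lipschitz. Hence $|Q(z)-Q(\tilde z)|\le kHn^{-cn}$. Together with (3), this shows that the two label distributions give any event $\{x_T=u,\ y=\sigma\}$ probabilities within $kHn^{-cn}$ of each other.

Given the past and the learner's randomness, the observation of one example is a leaf of a decision tree. There are at most $2^{k+1}$ leaves, and each is an event of the form above. After $m$ examples, the two transcripts therefore have total variation distance at most $m2^kkHn^{-cn}$.

Let $n$ be the largest power of two with $\beta>2\epsilon$. Then $n=\Theta(\log(1/\epsilon)/\log2k)$, and the blocks use $O(k^8n)=O(\log^5(1/\epsilon))$ attributes.

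Under the first distribution, the learner returns a classifier within distance $\epsilon$ of $f$ with probability at least $0.8$. Under the second, such a classifier has risk at least $\beta-\epsilon>\epsilon$, so one is returned with probability at most $0.1$. Thus
$$m\ge\frac{0.7\,n^{cn}}{2^kkH}.$$
Since $k\le\sqrt{\log(1/\epsilon)}$, we have $\log n=\Omega(\log\log(1/\epsilon))$, and the denominator is $2^{O(\sqrt{\log(1/\epsilon)})}$. The theorem follows. $\square$

### 4.2 Dependence on the Dimension

A standard argument shows that the term $d^2/k$ in Theorem 3.1 is necessary, even without certification.

**Proposition 4.4.** *For $k\le d/2$, learning halfspaces to a sufficiently small constant error requires $\Omega(d^2/k)$ examples.*

*Proof.* Take $2^{\Omega(d)}$ vectors $a\in\{\pm1\}^d$ whose pairwise inner products are at most $d/2$ in absolute value. By the central limit theorem, the halfspaces $\operatorname{sign}\langle a,x\rangle$ are at pairwise distance $\Omega(1)$.

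Compare each of them with the reference distribution in which $y$ is an independent fair sign. The likelihood ratio of one observation is $1+y\mu_T(x_T)$, and $|\mu_T(x_T)|\le C(|\langle a_T,x_T\rangle|+1)/\sqrt d$. Under the reference distribution, the revealed attributes are independent fair signs, even when $T$ is adaptive. Each example therefore contributes $\chi^2$ divergence, and hence relative entropy, $O(k/d)$. Fano's inequality gives $mk/d=\Omega(d)$. $\square$

## 5 Summary and Extensions

We showed that $O(\log^5(1/\epsilon))$ attributes per example suffice to learn any halfspace over the uniform cube in polynomial time, and that certified learners need $\log^{\Omega(1)}(1/\epsilon)$. The polynomial in our upper bound has a large degree, which we did not try to optimize, and the returned classifier is not itself a halfspace.

Three questions remain. The first is the exact power of $\log(1/\epsilon)$ in the budget. The second is whether an uncertified learner, promised exactly noiseless labels, can be polynomial with a constant budget. Theorem 4.1 does not exclude this. The third is which other distributions admit a similar result.

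## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Consider one round. Every selected attribute lies on $p$ lines, and two lines share at most one attribute.

Fix a line $T$, and let $\chi$ be the color of $x_T$. Order the attributes of $T$ by the time they leave $T'$, with those that never leave placed last. If $i$ leaves because it is stuck, then $\chi$ and the earlier attributes determine $x_i$ with probability above $1/10$. The entropy of $x_i$ given $\chi$ and the earlier attributes is then at most $9/10$.

The entropy of $x_T$ given $\chi$ is at least $q-L$. By the chain rule, at most $10L$ attributes leave $T'$ because they are stuck. Hence the number of attributes removed from all lines is at most
$$\frac{10Lp^2}{p/2}=20Lp<qp.$$
So every round moves at least one attribute to $N$, whatever the colors are.

Under the noise assumption, $\mathbb E[y\mid x_T=u]$ is within $2^{q+1}\operatorname{err}(f)\le\epsilon/64$ of $\mu_T(u)$. With $O(2^q\epsilon^{-2}\log(dp^22^q))$ examples per line, all estimates in all rounds are within $\epsilon/32$ of $\mu_T$ with probability $0.99$. Patterns of the same color then have values of $\mu_T$ within $\epsilon/8$.

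An attribute $i$ that moves to $N$ is live, and not stuck, on more than $p/2\ge R$ lines. The live sets of these lines move to $N$ as well. Each of these lines therefore absorbs $i$ within $N$, and this remains true as $N$ grows. $\square$

### A.2 Proof of Lemma 3.4

Let $\omega=-\psi'(fP)\in[0,1]$, which vanishes when $fP\ge1$, and let $g=\mathbb E[\omega fx_N]$. Optimality in $\varphi$ gives $\mathbb E[\omega f\mid x_S]=0$. Optimality in $w$ gives $\langle g,w\rangle=W\|g\|$. Since $\omega fP\le1$ pointwise,
$$0\le\mathbb E[\omega fP]=W\|g\|\le1.$$

By convexity and $\psi(1)=0$, we have $\psi(fP)\le\omega(1-fP)$. Taking expectations gives $\mathbb E\omega\ge\Phi(W)$. Also $\Pr[fP<-2]\le\Phi(W)/2$ by Markov's inequality. Therefore
$$\Pr[|P|\le2]\ge\mathbb E\omega-\Phi(W)/2\ge\epsilon/2.$$

Now fix $i\in N$, and choose $b\in\{\pm1\}$ with $\mathbb E[\omega\mathbf 1_{x_i=b}]\ge\epsilon/2$. We have $|\mathbb E[\omega f\mathbf 1_{x_i=b}]|=|g_i|/2\le\epsilon/4$. So $\mathbb E[\omega\mathbf 1_{x_i=b,\,f=\sigma}]\ge\epsilon/8$ for both signs $\sigma$. The events $A_\sigma=\{f=\sigma,\ \sigma P<1\}$ thus satisfy
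$$\Pr[A_\sigma\mid x_i=b]\ge\epsilon/4\qquad(\sigma=\pm1).$$

Let $T_1,\dots,T_R$ be the sets absorbing $i$. Given $A_\sigma$ and $x_i=b$, the other attributes have relative entropy at most $\ln(4/\epsilon)\le L$ nats from uniform. The sets $T_j\setminus\{i\}$ are disjoint, so the relative entropies of the marginals on these sets sum to at most $L$. Hence, for all but at most $100L\le R/2$ indices $j$, the marginal on $T_j\setminus\{i\}$ has relative entropy at most $1/50$ for both signs. By Pinsker's inequality, it is within $1/10$ of uniform in total variation.

Fix such a set $T=T_j$, and consider the patterns $u$ with $u_i=b$. For each $\sigma$, at most $1/5$ of them have $\Pr[A_\sigma\mid x_T=u]<\epsilon/8$, because the marginal has density below $1/2$ at such patterns. At most $1/5$ of them have no partner. So some $u$ has a partner $u'$ and satisfies $\Pr[A_\sigma\mid x_T=u]\ge\epsilon/8$ for both signs.

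Let $v=(u'-u)/2$. It is supported on $T\cap N$, and $v_i\ne0$. Since $x_S$ is unchanged, $P(u',z)=P(u,z)+2\langle w,v\rangle$. Choose $\sigma$ with $\sigma\langle w,v\rangle\le0$. By (1), with probability at least $\epsilon/8-\epsilon/16$ over $z$ we have both $(u,z)\in A_\sigma$ and $f(u',z)=\sigma$. The loss at $(u',z)$ is then at least $2|\langle w,v\rangle|-1$. Comparing with the zero predictor,
$$2^{-q}\,\frac\epsilon{16}\,\big(2|\langle w,v\rangle|-1\big)\le\Phi(W)\le\frac14.$$
As $1/\epsilon\le2^{L-6}$, this gives $|\langle w,v\rangle|\le2^{22L-3}$. So $v$ is a relation for $i$. $\square$

### A.3 Proof of Lemma 3.5

Let $\tau=2^{-22L}$. Let $r(t)\in[-\frac12,\frac12)^N$ be $tw$ reduced modulo $\mathbb Z^N$, and set
$$\mathcal G=\{t\in[-\tau,\tau]:\ \|r(t)\|^2\le L\}.$$

*Step 1: $\mathcal G$ is large.* By Lemma 3.4, there is a constant $b$ such that $X=b+\langle w,x_N\rangle$ satisfies $\Pr[|X|\le2]\ge\epsilon/2$. Let $t$ be the sum of two independent uniform variables on $[-\tau/2,\tau/2]$. Then
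$$\frac\epsilon4\le\mathbb E\left(\frac{\sin(\pi\tau X/2)}{\pi\tau X/2}\right)^2=\mathbb E_t\mathbb E_x\,e^{\mathrm i\pi tX}\le\mathbb E_t\prod_{j\in N}|\cos\pi tw_j|\le\mathbb E_t\,e^{-\|r(t)\|^2}.$$
Since $e^{-L}\le\epsilon/64$, we get $\Pr[t\in\mathcal G]\ge\epsilon/8$. The density of $t$ is at most $1/\tau$, so $\mathcal G$ has Lebesgue measure at least $8\tau2^{-L}$.

*Step 2: most relations survive the reduction.* Fix $t\in\mathcal G$ and $i\in N$, and consider the relations for $i$ given by Lemma 3.4. For all but at most $16qL$ of them, the restriction of $r(t)$ to $\operatorname{supp}v\setminus\{i\}$ has squared norm at most $1/(16q)$. For these, $|\langle r(t),v\rangle|\le\frac12+\frac14$, while $|t\langle w,v\rangle|\le\frac18$. The two numbers differ by an integer, so
$$\langle r(t),v\rangle=t\langle w,v\rangle.\tag{4}$$

*Step 3: $r(\mathcal G)$ spans fewer than $D$ dimensions.* Suppose otherwise, and take a linear map $\Pi$ such that $\Pi r(\mathcal G)$ spans $\mathbb R^D$. Choose $t_1,\dots,t_D\in\mathcal G$ so that $|\det(\Pi r(t_1),\dots,\Pi r(t_D))|$ is at least half its supremum. By Cramer's rule, every vector of $\Pi r(\mathcal G)$ has coordinates in $[-2,2]$ in this basis.

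Let $M=\lceil\sqrt L\rceil$. We claim that the translates
$$\mathcal G+5\sum_jn_jt_j,\qquad n\in\{0,\dots,M-1\}^D,$$
are disjoint. If two of them meet, then $t-t'+5\sum_j\delta_jt_j=0$ for some $t,t'\in\mathcal G$ and some nonzero integer vector $\delta$ with $\|\delta\|_\infty<M$. It follows that
$$z=r(t)-r(t')+5\sum_j\delta_jr(t_j)$$
is an integer vector. It is nonzero, since some coordinate of $\Pi z$ in our basis has absolute value at least $5-4$. Also, as $D\le L$,
$$\|z\|^2\le25M^2D^2L\le100L^4.$$

Pick $i$ with $z_i\neq0$. The number of relations for $i$ that satisfy (4) at all of $t,t',t_1,\dots,t_D$ is at least
$$R/2-16qL(D+2)\ge200L^4-672L^3>100L^4.$$
Each of them has $\langle z,v\rangle=0$, so $z$ has a nonzero entry in $\operatorname{supp}v\setminus\{i\}$. These sets are disjoint, which gives $\|z\|^2>100L^4$. This contradiction proves the claim.

The translates lie in $[-5MD\tau,5MD\tau]$, and there are $M^D\ge2^{2L}$ of them. Step 1 now gives $8\cdot2^L\le10MD\le10L^2$, which is false for $L\ge16$.

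*Step 4: pigeonhole.* The set $r(\mathcal G)$ lies in a ball of radius $\sqrt L$ in fewer than $D$ dimensions. It is therefore covered by at most $(5\sqrt L/\eta)^D$ balls of radius $\eta/2$. The preimage in $\mathcal G$ of one of these balls has measure at least $8\tau2^{-L}(\eta/(5\sqrt L))^D$. So it contains points $t',t''$ with
$$\tau2^{-L}\Big(\frac{\eta}{5\sqrt L}\Big)^D\le t'-t''\le2\tau.$$
Take $t=t'-t''$ and $r=r(t')-r(t'')$. $\square$

### A.4 Proof of Lemma 3.6

Let $Y=W^{1/D}$. Since $D\le5L/\log L$ and $W\ge2^{46L}$, we have $Y\ge L^9$. Apply Lemma 3.5 with $\eta=5\sqrt{L/Y}\le1/4$. It gives $tw=z+r$ with $t\ge2^{-23L}W^{-1/2}\ge1/W$.

Let $z_0(x_S)$ be an integer nearest to $t\varphi(x_S)$, and define
$$Z=z_0(x_S)+\langle z,x_N\rangle,\qquad P'=P-\frac Z{4t}.$$
Then $P'$ has the required form. Its weight vector is $\frac34w+\frac r{4t}$, whose norm is at most $7W/8$.

The variable $Z$ is an integer, and $|tP-Z|\le\frac12+|\langle r,x_N\rangle|$. We compare the two losses pointwise.

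- If $Z=0$, then $P'=P$.
- If $Z\neq0$ and $|\langle r,x_N\rangle|\le|Z|/8$, then $|tP-Z|\le5|Z|/8$. So $P$ and $P'$ both have the sign of $Z$, and $|P|\ge|P'|\ge1/(8t)\ge1$. Hence $\psi(fP')\le\psi(fP)$.
- Otherwise $|\langle r,x_N\rangle|>|Z|/8\ge1/8$. The loss grows by at most $|Z|/(4t)\le2W|\langle r,x_N\rangle|$.

By Cauchy–Schwarz and Hoeffding's inequality,
$$\mathcal L(P')-\mathcal L(P)\le2W\eta\sqrt{2e^{-1/(128\eta^2)}}\le We^{-Y/(6400L)}.$$
For $Y\ge L^9$ and $L\ge16$, we have $Y/(6400L)\ge2L\ln Y\ge2\ln W$. So the right-hand side is at most $1/W$. $\square$

### A.5 Proof of Lemma 3.7

Write $\mu=\mu_S$. Let $M$ be a sufficiently large fixed power of $s/\xi$, and set
$$\beta=\frac{200s^2\ln(Ms)}\xi,\qquad\theta=\frac\beta M\le1,\qquad\gamma=\frac\xi{512\beta}.$$

*Finding one split.* Let $\nu$ be any distribution on $\{\pm1\}^S$ with $\operatorname{Var}_\nu\mu\ge\xi/4$. From $M$ unlabeled draws $u_1,\dots,u_M$ we construct a list of at most $M^2+1$ sets. With probability at least $1-e^{-M^{1/4}}$, one of them, $F$, will satisfy $|\operatorname{Cov}_\nu(\mu,\mathbf 1_F)|\ge\gamma$.

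Write $\bar u=(1,u)$, and let $\Sigma=\sum_j\bar u_j\bar u_j^\top$, summed over the draws not yet discarded. While some remaining draw has $\bar u_j^\top\Sigma^+\bar u_j>\theta$, discard it. Each discard either lowers the rank of $\Sigma$ or multiplies the product of its nonzero eigenvalues by at most $1-\theta$.

That product is, up to sign, a coefficient of the characteristic polynomial of an integer matrix. It is therefore an integer in $[1,(Ms)^s]$. So the number of discards is at most $2s^2\ln(Ms)/\theta=\xi M/100$.

For the final $\Sigma$, and for each remaining draw $j$, define
$$E=\{u:\bar u\in\operatorname{range}\Sigma,\ \bar u^\top\Sigma^+\bar u\le\theta\},\qquad g_j(u)=\bar u_j^\top\Sigma^+\bar u/\theta.$$
The set $E$ contains all remaining draws, and $|g_j|\le1$ on $E$. The list consists of $E$ and the sets $E\cap\{g_j\ge g_j(u_l)\}$.

On the cube, each listed set is the intersection of a quadratic sublevel set with a halfspace. This family has VC dimension $O(s^2)$. With the stated probability, the empirical variance of $\mu$ and its empirical covariances with all these sets are within $M^{-1/3}\le\gamma$ of their true values.

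Let $\hat\nu$ be the empirical distribution, and let primes refer to $\hat\nu$ conditioned on $E$. Then $\operatorname{Var}'\mu\ge\xi/8$. So, with $m'=\mathbb E'\mu$,
$$\mathbb E'(\mu-m')_+=\mathbb E'(\mu-m')_-\ge\xi/32.$$
Since $\mu$ is nondecreasing in $\langle a_S,u\rangle$, some function $z(u)=\langle a_S,u\rangle-\text{const}$ satisfies $(\mu-m')z\ge0$. Apply Chebyshev's association inequality to the positive parts and to the negative parts separately. This gives
$$\operatorname{Cov}'(\mu,z)\ge\tfrac\xi{32}\,\mathbb E'|z|>0.$$

On $E$ we have $z=\theta\sum_jz(u_j)g_j$, and $\theta\sum_j|z(u_j)|\le\beta\,\mathbb E'|z|$. Hence some $j$ has $|\operatorname{Cov}'(\mu,g_j)|\ge\xi/(32\beta)$. Writing $g_j=-1+\int_{-1}^1\mathbf 1_{g_j\ge t}\,dt$, we find a set $F_0=\{g_j\ge g_j(u_l)\}$ with $|\operatorname{Cov}'(\mu,\mathbf 1_{F_0})|\ge\xi/(64\beta)$. Finally,
$$\hat\nu(E)\operatorname{Cov}'(\mu,\mathbf 1_{F_0})=\operatorname{Cov}_{\hat\nu}(\mu,\mathbf 1_{E\cap F_0})-\hat\nu(F_0\mid E)\operatorname{Cov}_{\hat\nu}(\mu,\mathbf 1_E).$$
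So $E$ or $E\c F_0$ has empirical covariance at least $2\gamma$ in absolute value, and true covariance at least $\gamma$.

*Splitting and merging.* Put $\Gamma=\xi\gamma^2/8$, $\kappa=\sqrt{\Gamma/22}$ and $J=\lceil2/\kappa\rceil$. Starting from a single cell, we maintain at most $J$ cells and track $V=\mathbb E(\mu-\bar\mu)^2$. Each round has two steps and uses fresh examples.

In the first step, we draw enough examples that every cell of mass at least $\xi/(8J)$ receives $M$ of them. In each cell that receives $M$ examples, we build the list above and split by the set whose estimated covariance is largest in absolute value. The estimates are taken to accuracy $\gamma/4$ in cells of mass at least $\xi/(8J)$.

Splitting never increases $V$. If $V\ge\xi/2$, the cells with mass at least $\xi/(8J)$ and conditional variance at least $\xi/4$ have total mass at least $\xi/8$. In each of them, the split lowers the conditional variance by at least $4(\gamma/2)^2$. So $V$ drops by at least $\Gamma$.

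In the second step, we estimate the mean of $\mu$ in each new cell by a number in $[-1,1]$. The estimates are taken to accuracy $\kappa$ in cells of mass at least $\kappa^2/J$. We divide $[-1,1]$ into $J$ equal intervals and merge the cells whose estimates fall in the same interval. The lighter cells have total mass at most $2\kappa^2$, so merging raises $V$ by at most $(3\kappa/2)^2+8\kappa^2\le\Gamma/2$.

Thus a round lowers $V$ by at least $\Gamma/2$ when $V\ge\xi/2$, and no round raises it by more than $\Gamma/2$. After $\lceil2/\Gamma\rceil$ rounds, $V\le\xi$. The cell of a point is computed by following the splits and merges.

Labels are used only to estimate polynomially many quantities $\mathbb E[f\mathbf 1_F]$, each to accuracy $1/\mathrm{poly}(s/\xi)$. Noise shifts each of them by at most $2\operatorname{err}(f)$. Hoeffding's inequality and a union bound complete the proof. $\square$

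### A.6 Proof of Lemma 4.2

Håstad [15] proved that for $n$ a power of two there is a halfspace $F$ on $\{\pm1\}^n$ such that every integer representation of $F$ has a weight of magnitude $n^{\Omega(n)}$.

Let $\mathcal V=\{F(u)(1,u):u\in\{\pm1\}^n\}$, and let $\bar v$ be the point of least norm in its convex hull. This point is nonzero because $F$ is a halfspace. Write $\bar v=\mathbb Ev$ for a random $v\in\mathcal V$, and put $a=\bar v/\|\bar v\|^2$.

By optimality, $\langle a,v'\rangle\ge1$ for all $v'\in\mathcal V$. Since $\mathbb E\langle a,v\rangle=1$, equality holds on the support of $v$.

Rounding $(n+1)a$ to the nearest integer vector changes each inner product by at most $(n+1)/2$. It therefore gives an integer representation of $F$ with weights at most $(n+1)/\|\bar v\|+1$. Hence $\|\bar v\|\le n^{-cn}$. $\square$

### A.7 Proof of Lemma 4.3

We use a form of the classical fact that B-splines reproduce polynomials. Let $U$ be a sum of $k+1$ independent uniform variables on $[0,1]$. For every real $\theta$ and every polynomial $Q$ of degree at most $k$,
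$$\mathbb E\,Q(\lfloor\theta+U\rfloor)=\mathbb E\,Q(\theta+\lfloor U\rfloor).\tag{5}$$
To see this, differentiate the left side $k+1$ times in $\theta$, in the sense of distributions. The result is the $(k+1)$-st finite difference of $Q$ at $\lfloor\theta\rfloor$, which is zero. So both sides are polynomials in $\theta$, and they agree at the integers.

Differentiating the Lagrange interpolation formula on $\{-k,\dots,k\}$ at zero gives the coefficients
$$c_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!},\qquad1\le|j|\le k.$$
They satisfy $|c_j|\le1/|j|$, $\sum_jjc_j=1$, and $\sum_jj^rc_j=0$ for $2\le r\le k$. With independent copies $U_j$ of $U$, define the two laws by
$$\theta_j^\pm=5k^3\left(\frac1{|j|}\pm c_j\right)\ge0,\qquad\nu_j=\lfloor\theta_j^\pm+U_j\rfloor.$$

We have $\sum_j|j|\,|\nu_j-\theta_j^\pm|\le k(k+1)^2\le4k^3$. Also $\sum_jj\theta_j^\pm=\pm5k^3$ and $\sum_j|j|\theta_j^\pm\le20k^4$. This proves the first two properties.

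By (5) and independence, a polynomial of degree at most $k$ in $\nu$ keeps its expectation when each $\nu_j$ is replaced by $\theta_j^\pm+\lfloor U_j\rfloor$. After this replacement, $s_2,\dots,s_k$ are identical for the two signs. This proves the third property. $\square$
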